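# A Superquadratic NE/SQP Method for Bounded Nonlinear Complementarity Problems with Hölder Continuous Hessians and a Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The NE/SQP method for the bounded nonlinear complementarity problem evaluates the function and its Jacobian at one point per iteration, and its known rate at regular solutions is Q-quadratic. We give a modified method that obtains a higher order from the same information. Suppose that a limit point is a solution, possibly degenerate and nonisolated, at which a local error bound holds, and that the second derivatives are Hölder continuous nearby with exponent $\alpha\in(0,1]$. Then the Q-order is the root $t>2$ of $t^{p+1}=2t^p+\alpha$. One may always take $p$ to be the number of variables, and a smaller $p$ is allowed under a rank condition on the Hessians. On this problem class, no deterministic method that evaluates at one point per iteration can guarantee a higher order. If $\alpha=1$ and the Jacobian may be evaluated at a separate point, a variant has order greater than $1+\sqrt2$.

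**Key Words:** Nonlinear complementarity problem, sequential quadratic programming, error bound, iteration with memory, optimal order.

## 1 Introduction

Gabriel [9] studied the NE/SQP algorithm of Pang and Qi [14] for the *upper bounded nonlinear complementarity problem* (UBNCP). His main theorem [9, Theorem 4.15] states that an s-regular and gb-regular limit point is a solution and that, under a Lipschitz assumption, the iterates approach it Q-quadratically.

Later work weakened the regularity conditions while keeping the order two. Daryina, Izmailov, and Solodov [3] gave active-set methods that need less than semistability. Fischer [6] treated nonisolated solutions under an error bound and a solvability condition on the subproblems. The LP-Newton method [4] and the constrained Levenberg–Marquardt method converge quadratically to degenerate, nonisolated solutions when each branch of the solution set has an error bound [7].

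For smooth equations, a higher order at the price of one value and one derivative per iteration is classical in two situations. For a single equation, old evaluations can be reused [16, 1]. For systems, the method of King and Werner [12, 18] reaches order $1+\sqrt2$ by taking the value and the Jacobian at different points. When both are taken at the same point, as in NE/SQP, the usefulness of old evaluations depends on the relative position of the old points [19].

We consider a modification of NE/SQP that controls these positions. It has parameters $p\in\{1,\dots,n\}$ and $\alpha\in[0,1]$, and two modes. Mode I takes the value and the Jacobian at the same point. Mode II, for which $\alpha=1$, takes them at different points. The order is the largest real root $t$ of

$$
t^{p+1}=2t^p+\alpha\quad\text{(Mode I)},\qquad t^{p+2}=2t^{p+1}+t^p+t+1\quad\text{(Mode II)}. \tag{1}
$$

Thus $t>2$ in Mode I when $\alpha>0$, and $t>1+\sqrt2$ in Mode II.

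Theorem 4.13 proves this Q-order under three local assumptions: the ordinary error bound, $\alpha$-Hölder second derivatives (a Lipschitz Jacobian if $\alpha=0$), and a rank condition on the Hessians that is void for $p=n$. The error bound is implied by Gabriel's regularity condition, read as in Section 2, and by the piecewise bound of [7]. We do not claim to cover every case treated in [3]. Theorem 5.14 shows that the order of Mode I is optimal among deterministic methods with the same information. It also shows that a Lipschitz Jacobian alone does not permit such methods an order above two.

All evaluations take place within the bounds. Under the assumptions above, every late iteration uses one value, one Jacobian, and two convex quadratic programs. Finitely many earlier iterations may need a search over index sets, which can be omitted if the solution is isolated.

Several ingredients are borrowed. Keeping old points in general position is an idea from multivariate secant methods [11]. Higher derivatives are estimated from old evaluations in [15, 17]. Our estimate is a regularized Nyström formula (compare [13]), and our test matrices come from [8]. The guess of the active set follows [5], and the midpoint in Mode II is that of [12, 18]. The lower bound is an adversary argument in the tradition of [1, 19].

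## 2 The Upper Bounded Nonlinear Complementarity Problem

Let $a\in R^n$ be positive, let $X=[0,a]$, and let $f$ be an $R^n$-valued $C^1$ function on a neighborhood of $X$. Write $u_\pm=\max(\pm u,0)$ and set

$$
H(x)=\min(x,f(x)_+)+\min(a-x,f(x)_-),\qquad \theta(x)=\tfrac12\|H(x)\|^2 .
$$

The solution set of the UBNCP is $X^*=\{x\in X:H(x)=0\}$; see [9, Lemma 2.1]. For $x\in X$, the number $H_i(x)$ is the distance from $x_i$ to the projection of $x_i-f_i(x)$ onto $[0,a_i]$. The norm $\|\cdot\|$ is Euclidean, and $\operatorname{dist}(\cdot,X^*)$ refers to $\|\cdot\|_\infty$.

The direction-finding subproblem uses vectors $b_i$ from the following sets $\mathcal B_i(x)$.

- If $f_i(x)>0$, then $\mathcal B_i(x)$ contains $e_i$ when $x_i\le f_i(x)$, and $\nabla f_i(x)$ when $f_i(x)\le x_i$.
- If $f_i(x)<0$, it contains $-e_i$ when $a_i-x_i\le -f_i(x)$, and $-\nabla f_i(x)$ when $-f_i(x)\le a_i-x_i$.
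- If $f_i(x)=0$, it consists of $\nabla f_i(x)$.

**Definition 2.1** *A point $x\in X$ is* s-regular *if, for every choice of $b_i\in\mathcal B_i(x)$, some feasible direction $d$ of $X$ at $x$ satisfies $H_i(x)+b_i^Td\le0$ for all $i$ with $H_i(x)\ne0$.*

For these indices $\mathcal B_i(x)$ lies in the Clarke subdifferential of $H_i$, so s-regularity in the sense of [9] implies this property.

**Lemma 2.2** *There is a nondecreasing function $\omega$, with $\omega(s)\to0$ as $s\downarrow0$, such that for all $x,x'\in X$ and $b_i\in\mathcal B_i(x)$,*

$$
\theta(x')\le\theta(x)+\sum_iH_i(x)b_i^T(x'-x)+\|x'-x\|\,\omega(\|x'-x\|).
$$

Proof. On $X$, the function $H_i^2$ is bounded above by each of the $C^1$ functions

$$
f_i^2,\qquad x_i^2+((f_i)_-)^2,\qquad (a_i-x_i)^2+((f_i)_+)^2 .
$$

The one corresponding to $b_i$ has value $H_i(x)^2$ and gradient $2H_i(x)b_i$ at $x$. All their gradients are uniformly continuous on $X$. Summing over $i$ gives the result. □

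Our local assumptions at a solution $x^*$ are as follows.

**(A1)** There is a $\kappa$ such that $\operatorname{dist}(x,X^*)\le\kappa\|H(x)\|$ for all $x\in X$ near $x^*$.

**(A2)** If $\alpha>0$, then $f$ has $\alpha$-Hölder second derivatives near $x^*$. If $\alpha=0$, then $\nabla f$ is Lipschitzian near $x^*$, and the symbol $\nabla^2f$ is to be read as zero.

**(A3)** For each $i$ and each solution $x$ near $x^*$, there is an $n\times p$ matrix $P_i(x)$ with orthonormal columns whose range contains that of $\nabla^2f_i(x)$. Moreover, $P_i(x)\to P_i(x^*)$ as $x\to x^*$ in $X^*$.

Assumption (A3) holds in each of the following cases:

- $p=n$ or $\alpha=0$;
- $x^*$ is isolated and every $\nabla^2f_i(x^*)$ has rank at most $p$;
- every $f_i$ is an affine function plus a function of at most $p$ linear forms, which may depend on $i$.

The algorithm is given $p$, but not the matrices $P_i$ or the linear forms.

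Remark: Two hypotheses of [9, Theorem 4.15] need interpretation. The Lipschitz condition is printed for $f$, but the proof uses it for $\nabla f$. Also, the index sets in the printed definition of gb-regularity are empty at a solution, and $f(x)=(x-\frac12)^3$ on $[0,1]$ shows that some condition is needed there. We read it as the usual b-regularity: $\nabla_If_I(x^*)$ is nonsingular whenever

$$
\{i:0<x_i^*<a_i\}\subseteq I\subseteq\{i:f_i(x^*)=0\}.
$$

For each $x\in X$ near $x^*$ there is such an $I$ with $H_i(x)=|f_i(x)|$ on $I$ and $H_i(x)=|x_i-x_i^*|$ off $I$. Hence b-regularity gives $\|x-x^*\|\le\kappa\|H(x)\|$. It therefore implies both (A1) and that $x^*$ is isolated.

## 3 Second-Order Analysis

Let $B=(B_1,\dots,B_n)$ be a tuple of symmetric matrices. We write $B[u]$ for the matrix with rows $u^TB_i$, put $B[u,v]=B[u]v$, and let $\|B\|$ be the norm of this bilinear map. Under (A2) there is an $L$ such that

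$$
\|\nabla f(u')-\nabla f(u)-\nabla^2f(\bar x)[u'-u]\|\le L\zeta^\alpha\|u'-u\| \tag{2}
$$

whenever $\bar x$ is near $x^*$, $\zeta$ is small, and $u,u'$ are within $\zeta$ of $\bar x$.

A value at $y$, a Jacobian at $z$, and a tuple $B$ define the quadratic model

$$
m(u)=f(y)+\nabla f(z)(u-y)+B\big[\tfrac12(u+y)-z,\;u-y\big]. \tag{3}
$$

Its Jacobian is $\nabla m(u)=\nabla f(z)+B[u-z]$.

**Lemma 3.3** *In the setting of (2), let $u,y,z$ be within $\zeta$ of $\bar x$, and put $w=\|\frac12(u+y)-z\|$. Then*

$$
\|f(u)-m(u)\|\le\|u-y\|\Big(\|B-\nabla^2f(\bar x)\|\,w+L\zeta^\alpha\big(w+\|u-y\|\big)\Big).
$$

Proof. Write $f(u)-f(y)$ as the average of $\nabla f(\xi)(u-y)$ over $\xi\in[y,u]$, and apply (2) to $z$ and $\xi$. The average of $\xi-z$ is $\frac12(u+y)-z$, and $\|\xi-z\|\le w+\|u-y\|$. □

The next lemma recovers a symmetric matrix of rank at most $p$ from $p$ inexact products, without knowledge of its range. For $n\times p$ matrices $S,Y$ and $\eta>0$, define

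$$
\mathcal N(S,Y,\eta)=YM(M^2+\eta^2I)^{-1}Y^T,\qquad M=\tfrac12(S^TY+Y^TS).
$$

**Lemma 3.4** *One always has $\|\mathcal N(S,Y,\eta)\|\le\|Y\|^2/(2\eta)$. Let $T$ be symmetric, with range contained in that of an $n\times p$ matrix $P$ with orthonormal columns. If*

$$
\|S\|\le K,\qquad\|(P^TS)^{-1}\|\le K,\qquad\|Y-TS\|\le K\eta,
$$

*then $\|\mathcal N(S,Y,\eta)-T\|\le C\eta$, where $C$ depends only on $K$.*

Proof. Put $G=M(M^2+\eta^2I)^{-1}$. Diagonalizing $M$ gives

$$
\|G\|\le 1/(2\eta),\qquad \|MG\|\le1,\qquad MGM=M-\eta^2G.
$$

The first assertion follows.

Let $Z=P(S^TP)^{-1}$ and $M_0=S^TTS$. Since $T=PP^TT$, we have $ZS^TT=T$. Thus $ZM_0=TS$ and $ZM_0Z^T=T$. Also $M-M_0=O(\eta)$, and hence $\Delta:=Y-ZM=O(\eta)$. Therefore

$$
YGY^T=ZMGMZ^T+ZMG\Delta^T+\Delta GMZ^T+\Delta G\Delta^T=ZMZ^T+O(\eta)=T+O(\eta).\qquad\square
$$

To make $P^TS$ nonsingular we use a finite list $\mathcal W$ of nonnegative $n\times p$ matrices. If $p=n$, let $\mathcal W=\{I\}$. Otherwise take the matrices $W(s)$ with $(k,l)$ entry $s^{kl}$, for $s=1,\dots,n^2p^2+1$, and scale each column to have maximum norm one. The following argument is due to Gabizon and Raz [8].

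**Lemma 3.5** *For any $n\times p$ matrices $P_1,\dots,P_n$ of rank $p$, some $W\in\mathcal W$ makes every $P_i^TW$ nonsingular.*

Proof. The case $p=n$ is clear. Otherwise, regard the columns of $P_i$ as the coefficient vectors of polynomials $q_1,\dots,q_p$ in the powers $s,\dots,s^n$. After column operations, their degrees satisfy $d_1<\dots<d_p$. The matrix $P_i^TW(s)$ has entries $q_k(s^l)$.

By the rearrangement inequality, the diagonal product is the only term of highest degree in its determinant. The determinant is therefore a nonzero polynomial of degree at most $np^2$. The $n$ determinants have at most $n^2p^2$ roots in total. □

**Lemma 3.6** *Each equation in (1) has exactly one root outside the open unit disk, counted with multiplicity, namely $t$. Suppose that for large $j$ a real sequence $\ell_j$ satisfies the linear recurrence with that characteristic equation, up to an additive constant. Then $\ell_{j+1}-t\ell_j$ converges.*

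Proof. For $s\in[0,1]$ consider

$$
z^p(z-2)-s\alpha\qquad\text{and}\qquad z^p(z^2-2z-1)-s(z+1).
$$

If $|z|=1$ and $z\ne1$, then $|z-2|>1$ and $|z^2-2z-1|=|2i\operatorname{Im}z-2|\ge2>|z+1|$. At $z=1$ both polynomials are negative. Thus no root meets the unit circle as $s$ varies, and at $s=0$ exactly one root lies outside it.

At $s=1$, a sign check gives a real root that is at least $2$ for the first polynomial (larger if $\alpha>0$), and larger than $1+\sqrt2$ for the second. Finally, solving the recurrence gives $\ell_j=c_0+c_1t^j+o(1)$. □

## 4 The Upper Bounded NE/SQP Method with Memory

We first describe the subproblems used near a solution. A *pattern* is a triple $(I_0,I_a,E)$ of index sets that cover $\{1,\dots,n\}$, with $I_0\cap I_a=\emptyset$. The pattern of a solution $\bar x$ consists of the sets where $\bar x_i=0$, where $\bar x_i=a_i$, and where $f_i(\bar x)=0$.

A pattern, a center $c\in X$, an affine map $A$, and a radius $R$ define the problem

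$$
\begin{aligned}
\text{minimize}\quad&\sum_{i\in E}A_i(u)^2+\sum_{i\in I_0\setminus E}(A_i(u)_-)^2+\sum_{i\in I_a\setminus E}(A_i(u)_+)^2\\
\text{subject to}\quad&u\in X,\quad u_i=0\ (i\in I_0),\quad u_i=a_i\ (i\in I_a),\quad\|u-c\|_\infty\le R .
\end{aligned}\tag{4}
$$

With slack variables, this is a convex quadratic program. Its value is $+\infty$ if it is infeasible.

**Procedure 4.7** Correct$(c,A,\rho,\beta)$

Step 1. (Guess) Let $I_0=\{i:c_i\le\sqrt\rho\}$ and $I_a=\{i\notin I_0:a_i-c_i\le\sqrt\rho\}$. Let $E$ contain the indices outside $I_0\cup I_a$ and those with $|A_i(c)|\le\sqrt\rho$. Solve (4) with $R=2\rho$. If the value is at most $\beta^2$, return a minimizer.

Step 2. (Search) Solve (4) with $R=\rho$ for each pattern in turn. Return a minimizer as soon as the value is at most $\beta^2$. If this never happens, report failure.

**Lemma 4.8**

(a) *A returned point $u$ lies in $X$ and satisfies $\|u-c\|_\infty\le2\rho$ and $\|H(u)\|\le\beta+\|A(u)-f(u)\|$.*

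(b) *The procedure does not fail if some $\bar x\in X^*$ satisfies $\|\bar x-c\|_\infty\le\rho$ and $\|A(\bar x)-f(\bar x)\|\le\beta$.*

(c) *For each $\bar x\in X^*$ and $K>0$ there is a $\rho_0>0$ such that Step 1 returns a point whenever*

$$
\|\bar x-c\|_\infty\le2\rho,\qquad\|\nabla A\|\le K,\qquad\|A(\bar x)-f(\bar x)\|\le\beta\le\rho\le\rho_0 .
$$

Proof. (a) The number $H_i(u)$ is a 1-Lipschitz function of the value $f_i(u)$. If this value is replaced by $A_i(u)$, the square of the result is at most the $i$th term in (4).

(b) With its own pattern, $\bar x$ is feasible for (4), and its objective value is at most $\|A(\bar x)-f(\bar x)\|^2$.

(c) Both $c-\bar x$ and $A(c)-f(\bar x)$ are $O(\rho)$. For small $\rho$, the guessed pattern is therefore that of $\bar x$. Now argue as in (b). □

The fast part of the method is a *run*. It keeps a center $c^j$ near the solution set, but evaluates $f$ at a point $y^j$ displaced from $c^j$ by a prescribed amount $\delta_j$. The displacement exceeds the error of the center by a factor that is large but fixed during the run. This puts successive Jacobians in a useful position without lowering the order.

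Given $\lambda\ge8$, put $\delta_0=\lambda^{-7}$ and $\delta_1=\lambda^{-12}$. Let $\eta_j=1$ for $0\le j\le p$, and $\eta_j=\delta_{j-p}^\alpha$ for $j>p$. For $j\ge1$ define

$$
\pi_j=\delta_j\delta_{j-1}\eta_{j-1},\qquad
\gamma_j=\begin{cases}\delta_j^2\eta_j&\text{in Mode I,}\\ \delta_j\pi_j\eta_j&\text{in Mode II,}\end{cases}\qquad
\delta_{j+1}=\lambda^7\gamma_j . \tag{5}
$$

**Procedure 4.9** Run$(x,W)$, for $x\in X\setminus X^*$ and $W\in\mathcal W$

Step 0. (Initialization) Set $\lambda=\|H(x)\|^{-1/14}$. Abandon the run if $\lambda<8$ or $4\lambda^{-12}>\min_ia_i$. Let $D$ be diagonal, with $D_{ii}=1$ if $x_i\le a_i/2$ and $D_{ii}=-1$ otherwise. Let $v^1,v^2,\dots$ go cyclically through the columns of $DW$. Let $m_0$ be the linearization of $f$ at $x$. Set $c^1=x$, $y^1=c^1+\delta_1v^1$, and $j=1$, and evaluate $f(y^1)$.

Step 1. (Prediction) Set $A_j(u)=f(y^j)+\nabla m_{j-1}(c^j)(u-y^j)$ and

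$$
\hat c^j=\text{Correct}(c^j,\,A_j,\,\delta_j/\lambda,\,\lambda\pi_j).
$$

Step 2. (Model update) Set $z^j=y^j$ in Mode I and $z^j=\frac12(y^j+\hat c^j)$ in Mode II. Evaluate $\nabla f(z^j)$. If $j\le p$, set $B^j=0$. Otherwise set $B_i^j=\mathcal N(S,Y_i,\eta_j)$, where $S$ and $Y_i$ have the respective columns

$$
\frac{z^l-z^j}{\delta_l},\qquad\frac{\nabla f_i(z^l)-\nabla f_i(z^j)}{\delta_l},\qquad l=j-p,\dots,j-1 .
$$

Let $m_j$ be the model (3) built from $y^j$, $z^j$, and $B^j$.

Step 3. (Correction) Let $A_j'$ be the linearization of $m_j$ at $\hat c^j$, and set

$$
c^{j+1}=\text{Correct}(\hat c^j,\,A_j',\,\lambda^2\pi_j,\,\lambda^5\gamma_j).
$$

Step 4. (Test) Set $y=y^{j+1}=c^{j+1}+\delta_{j+1}v^{j+1}$ and evaluate $f(y)$. If

$$
\|A_j(y)-f(y)\|\le\tfrac12\lambda\pi_j,\qquad\|A_j'(y)-f(y)\|\le\tfrac12\lambda^5\gamma_j,\qquad\|H(y)\|\le\delta_j, \tag{6}
$$

increase $j$ by one and go to Step 1.

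The run is abandoned if (6) is violated or a call of Correct fails. A run that is never abandoned is called *unending*.

**Algorithm 4.10** Upper-Bounded NE/SQP with Memory

Step 0. (Initialization) Choose the mode, $p$, $\alpha$, $\sigma\in(0,1)$, and $x^0\in X$. Set $k=0$.

Step 1. (Runs) Stop if $H(x^k)=0$. Otherwise perform Run$(x^k,W)$ for each $W\in\mathcal W$ in turn. If a run is unending, its points form the rest of the sequence of iterates: $x^{k+j}=y^j$ for $j\ge1$. If all runs are abandoned, continue.

Step 2. (Direction generation) Choose $b_i\in\mathcal B_i(x^k)$ and put $\mu_k=\|H(x^k)\|$. Let $d^k$ minimize

$$
\tfrac12\sum_i\big(H_i(x^k)+b_i^Td\big)^2+\tfrac12\mu_k\|d\|^2\qquad\text{subject to }x^k+d\in X .
$$

Step 3. (Step length determination) Let $s_k$ be the largest $s\in\{1,\frac12,\frac14,\dots\}$ with

$$
\theta(x^k+sd^k)\le\theta(x^k)-\sigma s\mu_k\|d^k\|^2 .
$$

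Set $x^{k+1}=x^k+s_kd^k$, increase $k$ by one, and go to Step 1.

We record some inequalities that hold in every run. Since $\gamma_j\le\delta_j^2\eta_j$, induction in (5) gives, for $j\ge1$,

$$
\delta_j\le\lambda^{-5}\eta_{j-1}\delta_{j-1},\qquad
\delta_{j+1}\le\lambda^2\pi_j\le\lambda^{-5}\delta_j,\qquad
\delta_{j-1}\le\delta_{j-1}^\alpha\le\eta_j,\qquad
\pi_j^2\le\gamma_j . \tag{7}
$$

In particular, $\delta_{j+1}/\lambda^2\le\beta\le\rho$ in both calls of Correct. By Lemma 4.8(a), $\|c^{j+1}-c^j\|_\infty\le3\delta_j/\lambda$. Consequently,

$$
\|c^l-c^j\|_\infty\le4\delta_j/\lambda\le\tfrac12\delta_j\quad(l\ge j),\qquad\|z^j-c^j\|_\infty\le\|y^j-c^j\|_\infty=\delta_j . \tag{8}
$$

By (8), the choice of $D$, and the condition $4\delta_1\le\min_ia_i$, all $y^j$ and $z^j$ lie in $X$.

The first of our two main lemmas needs no regularity assumption.

**Lemma 4.11** *In an unending run, $y^j$ converges to a solution $\bar x$ with $\|\bar x-x\|_\infty\le\delta_1/2$, and*

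$$
\limsup_{j\to\infty}\frac{\|y^{j+1}-\bar x\|}{\|y^j-\bar x\|^t}<\infty .
$$

*If $\nabla f$ is Lipschitzian near $\bar x$, then the search step of Correct is reached only finitely often.*

Proof. By (8), $c^j$ has a limit $\bar x$, and

$$
\|c^j-\bar x\|_\infty\le\tfrac12\delta_j,\qquad\tfrac12\delta_j\le\|y^j-\bar x\|_\infty\le\tfrac32\delta_j . \tag{9}
$$

The last test in (6) gives $H(\bar x)=0$. For $j\ge p+2$, the numbers $\ell_j=-\log\delta_j$ satisfy

$$
\ell_{j+1}+7\log\lambda=\begin{cases}2\ell_j+\alpha\ell_{j-p}&\text{in Mode I,}\\2\ell_j+\ell_{j-1}+\ell_{j-p}+\ell_{j-p-1}&\text{in Mode II.}\end{cases}
$$

By Lemma 3.6, $\delta_{j+1}/\delta_j^t$ has a finite limit. Together with (9), this proves the rate.

Now let $\nabla f$ be Lipschitzian near $\bar x$. The matrices $Y_i$ are then bounded, so $\|B^j\|=O(1/\eta_j)$ by Lemma 3.4. Since $\delta_j/\eta_j\le\delta_j/\delta_{j-1}\to0$, both $\nabla A_j$ and $\nabla A_j'$ tend to $\nabla f(\bar x)$.

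Consider either call Correct$(c,A,\rho,\beta)$ of iteration $j$. By (6) and (9),

$$
\|A(\bar x)-f(\bar x)\|\le\tfrac12\beta+o(\delta_{j+1})\le\beta
$$

for large $j$. Moreover, the output of the call is within $\rho$ of $\bar x$, because

$$
\|c^{j+1}-\bar x\|_\infty\le\lambda^2\pi_j,\qquad\|\hat c^j-\bar x\|_\infty\le3\lambda^2\pi_j\le\delta_j/\lambda .
$$

If the output came from the search step, it would also be within $\rho$ of $c$. Then $\|\bar x-c\|_\infty\le2\rho$, and for large $j$ Lemma 4.8(c) shows that the guess would already have succeeded. This is a contradiction. □

**Lemma 4.12** *Let (A1)–(A3) hold at $x^*\in X^*$. For every $x\in X\setminus X^*$ sufficiently close to $x^*$, there is a $W\in\mathcal W$ for which Run$(x,W)$ is unending. If $x^*$ is isolated, this run never reaches the search step.*

Proof. For each of the finitely many sign matrices $D$, use Lemma 3.5 to fix a $W$ such that every $P_i(x^*)^TDW$ is nonsingular. Consider the run with the $W$ that belongs to its $D$.

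As $x\to x^*$ we have $\lambda\to\infty$, so Step 0 is passed. By (8), all points of the run lie in an arbitrarily small neighborhood of $x^*$. Below, $C$ denotes constants independent of $x$, $\lambda$, and $j$, and $\lambda$ is taken large in comparison with them.

We show by induction that iteration $j$ is reached and that

$$
\|c^j-\bar x^j\|_\infty\le\delta_j/\lambda\quad\text{for some }\bar x^j\in X^*. \tag{10}
$$

For $j=1$ this follows from (A1), since $\kappa\lambda^{-14}\le\lambda^{-13}$. Assume that it holds up to index $j$.

*The Hessian estimates.* We claim that, once $B^l$ has been formed for an index $l\le j$,

$$
\|B^l-\nabla^2f(\bar x^l)\|\le C\eta_l . \tag{11}
$$

For $l\le p$ this holds because $B^l=0$ and $\eta_l=1$. Let $l>p$, and put $\tau=1$ in Mode I and $\tau=\frac12$ in Mode II. For $l-p\le r<l$ we have

$$
z^r=c^r+\tau\delta_rv^r+O(\delta_r/\lambda),\qquad z^l=c^r+O(\delta_r/\lambda),
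$$

by Lemma 4.8(a), (7), and (8). Up to a permutation of columns, then, $S=\tau DW+O(1/\lambda)$. By (A3), $S$ and $(P_i(\bar x^l)^TS)^{-1}$ are uniformly bounded.

The points $z^{l-p},\dots,z^l$ are within $C\delta_{l-p}$ of $\bar x^l$. Hence (2) gives

$$
\|Y_i-\nabla^2f_i(\bar x^l)S\|\le C\delta_{l-p}^\alpha=C\eta_l .
$$

Lemma 3.4 now proves (11).

*The prediction.* By (2), (7), (8), and (11) with $l=j-1$,

$$
\|\nabla m_{j-1}(c^j)-\nabla f(c^j)\|\le C\eta_{j-1}\delta_{j-1};
$$

for $j=1$ the left side is zero. Within distance $\delta_j$ of $c^j$, the Jacobian of $f$ varies by at most $C\delta_j\le C\eta_{j-1}\delta_{j-1}$. Since $A_j(y^j)=f(y^j)$, it follows that

$$
\|A_j(u)-f(u)\|\le C\pi_j\le\tfrac12\lambda\pi_j\qquad\text{if }\|u-c^j\|_\infty\le\delta_j . \tag{12}
$$

By (10) and Lemma 4.8(b), Step 1 succeeds. Lemma 4.8(a) and (A1) then give

$$
\operatorname{dist}(\hat c^j,X^*)\le2\kappa\lambda\pi_j\le\lambda^2\pi_j . \tag{13}
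$$

*The correction.* Let $\|u-\hat c^j\|_\infty\le3\lambda^2\pi_j$. The points $u,y^j,z^j$ are within $C\delta_j$ of $\bar x^j$. Lemma 3.3 and (11) yield

$$
\|f(u)-m_j(u)\|\le C\delta_j\big(\eta_jw+\delta_j^{1+\alpha}\big),\qquad w=\|\tfrac12(u+y^j)-z^j\| .
$$

In Mode I we have $w\le C\delta_j$, so the right side is at most $C\gamma_j$.

In Mode II we have $w=\frac12\|u-\hat c^j\|\le C\lambda^2\pi_j$, so the right side is at most $C\lambda^2\gamma_j+C\delta_j^3$. Here $\delta_j^3\le\gamma_j$, or equivalently $\delta_j\le\delta_{j-1}\eta_{j-1}\eta_j$. This is clear for $j=1$. For $j\ge2$, it follows from $\lambda^7\delta_{j-2}\le1$ and (7):

$$
\delta_j=\lambda^7\delta_{j-1}^2\delta_{j-2}\eta_{j-2}\eta_{j-1}\le\delta_{j-1}^2\eta_{j-1}\le\delta_{j-1}\eta_{j-1}\eta_j .
$$

In both modes, $B^j$ is bounded by (11), so $\|m_j(u)-A_j'(u)\|\le C\lambda^4\pi_j^2\le C\lambda^4\gamma_j$. Thus

$$
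\|A_j'(u)-f(u)\|\le C\lambda^4\gamma_j\le\tfrac12\lambda^5\gamma_j\qquad\text{if }\|u-\hat c^j\|_\infty\le3\lambda^2\pi_j . \tag{14}
$$

By (13) and Lemma 4.8(b), Step 3 succeeds. Lemma 4.8(a) and (A1) give

$$
\operatorname{dist}(c^{j+1},X^*)\le2\kappa\lambda^5\gamma_j\le\lambda^6\gamma_j=\delta_{j+1}/\lambda ,
$$

which is (10) for $j+1$.

*The tests.* By (7), $y^{j+1}$ lies in the regions of both (12) and (14), so the first two tests in (6) are passed. Since $H$ is Lipschitzian on $X$, we also have $\|H(y^{j+1})\|\le C\delta_{j+1}\le\delta_j$. This completes the induction.

If $x^*$ is isolated, the solutions furnished by (10) and (13) all equal $x^*$. The Jacobians of $A_j$ and $A_j'$ are uniformly bounded, so Lemma 4.8(c) applies to every call. □

We can now prove the main result.

**Theorem 4.13** *Let $f$ be $C^1$ near $X$. Let $\{x^k\}$ be an infinite sequence generated by Algorithm 4.10, with $\alpha=1$ if Mode II is used, and let $t$ be given by (1). Let $x^*$ be a limit point of the sequence.*

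(i) *If $x^*$ is s-regular, then it solves the UBNCP.*

(ii) *If $x^*$ is a solution satisfying (A1)–(A3), then the whole sequence converges to $x^*$ and*

$$
\limsup_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|^t}<\infty .
$$

*In particular, $\|x^{k+1}-x^*\|/\|x^k-x^*\|^2\to0$ when $\alpha>0$.*

(iii) *Under the hypotheses of (ii), every sufficiently late iteration uses one value of $f$, one Jacobian, and two convex quadratic programs. In Mode I both evaluations are at the iterate. For isolated $x^*$, these conclusions and (ii) remain true if Correct reports failure instead of searching.*

*Furthermore, every solution satisfying (A1)–(A3) has a neighborhood in $X$ from which the algorithm either stops at once or converges with Q-order $t$ to a nearby solution.*

Proof. (i) If some run is unending, Lemma 4.11 applies. Otherwise all iterates come from Steps 2 and 3 of the algorithm, and we use a standard descent argument; compare [14, 10].

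Let $J_k$ have rows $b_i^T$, and put $g^k=J_k^TH(x^k)$. Optimality of $d^k$ gives

$$
\big(g^k+J_k^TJ_kd^k+\mu_kd^k\big)^T(u-x^k-d^k)\ge0\qquad\text{for all }u\in X. \tag{15}
$$

Taking $u=x^k$ yields $(g^k)^Td^k\le-\mu_k\|d^k\|^2$. By Lemma 2.2, a step length $s$ is acceptable if $d^k=0$ or if $\omega(s\|d^k\|)\le(1-\sigma)\mu_k\|d^k\|$. In particular, Step 3 is well defined.

Suppose that $H(x^*)\ne0$. Since $\theta(x^k)$ is nonincreasing, $\mu_k\ge\|H(x^*)\|>0$, and so $\sum_ks_k\|d^k\|^2<\infty$. The directions are bounded because $X$ is. If $\|d^k\|$ stayed away from zero on a subsequence, so would $s_k$, which is impossible. Hence $d^k\to0$.

Pass to a subsequence on which $x^k\to x^*$ and the rows of $J_k$ converge to vectors $b_i^*$. Then $b_i^*\in\mathcal B_i(x^*)$ whenever $H_i(x^*)\ne0$. By (15),

$$
\sum_iH_i(x^*)(b_i^*)^Td\ge0
$$

for every feasible direction $d$ at $x^*$. But s-regularity supplies a feasible direction for which this sum is at most $-\|H(x^*)\|^2<0$. This contradiction proves (i).

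(ii), (iii) Suppose that no run is unending. Then Step 1 of the algorithm is executed at nonsolutions arbitrarily close to $x^*$, and every run from them is abandoned. This contradicts Lemma 4.12. The sequence therefore ends with an unending run, whose limit must be $x^*$, and Lemma 4.11 gives the rate and the operation count. For isolated $x^*$, the last assertion of Lemma 4.12 lets the same argument apply without the search step.

The final statement follows by applying Lemmas 4.12 and 4.11 at $x^0$. □

## 5 Optimality and Examples

### 5.1 A Lower Bound

A *deterministic one-point method* chooses each point $x^k\in X$ as an arbitrary function of the values and Jacobians at $x^0,\dots,x^{k-1}$. From the same data it may also report a separate estimate $\hat x^k$. There is no limit on its memory or arithmetic. Mode I is such a method when all its evaluation points are counted.

For a function $\varphi$, let $N(\varphi)$ be the sum of the supremum norms of its derivatives of orders $0,1,2$ and, if $\alpha>0$, the $\alpha$-Hölder seminorm of its second derivative.

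**Theorem 5.14** *Let $1\le p\le n$ and $\alpha\in[0,1]$, and let $t$ be the Mode I root in (1). Consider any deterministic one-point method, any starting point $x^0$ in the interior of $X$, and any $\nu>0$. There is a function $f(x)=x-x^0+\varphi(x)$ with $N(\varphi)\le\nu$ and the following properties. The Jacobian of $f$ is everywhere positive definite. The UBNCP has a unique solution $x^*$, which is interior and satisfies (A1)–(A3). For some constant $K$,*

$$
\min\{\|x^k-x^*\|,\ \|\hat x^k-x^*\|\}\ge\exp(-Kt^k)\qquad\text{for all }k\ge0 .
$$

*Hence the method has neither Q-order nor R-order greater than $t$ on this problem.*

Proof. Let a prime denote the first $p$ coordinates of a vector. We take $f_i(x)=x_i-x_i^0$ for $i>p$, and construct the first $p$ components as a function $g(x')$. The idea is that any $p$ points of $R^p$ lie on a hyperplane, and the squared distance to that hyperplane cannot be detected from values and Jacobians at those points.

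*Scales.* Fix a small $\varepsilon\le\frac18$. Put $\varepsilon_k=\varepsilon$ for $k<0$ and

$$
\varepsilon_k=\varepsilon^{k+1}\varepsilon_{k-1}^2\varepsilon_{k-1-p}^\alpha\qquad(k\ge0).
$$

Then $\varepsilon_k\le\varepsilon_{k-1}/8$ for $k\ge0$. The numbers $r_k=\log\varepsilon_k/\log\varepsilon+k+p+3$ satisfy $r_k\le2r_{k-1}+\alpha r_{k-1-p}$ for $k\ge0$. By induction $r_k=O(t^k)$, so $\varepsilon_k\ge\exp(-Kt^k)$ for some $K$.

*Moving the zero.* We construct functions $g^k$ with zeros $u^k$, and hyperplanes $\Pi_k\subset R^p$. Start with $u^{-1}=(x^0)'$, $g^{-1}(u)=u-u^{-1}$, and any $\Pi_{-1}$ at distance at least $2\varepsilon$ from $u^{-1}$; here the superscript $-1$ is an index.

At stage $k\ge0$, the answers given by $g^{k-1}$ at the earlier points determine $x^k$ and $\hat x^k$. Choose $\Pi_k$ to contain $(x^j)'$ for $\max(0,k-p+1)\le j\le k$. Move $u^{k-1}$ away from $\Pi_k$ along a normal, by either $2\varepsilon_k$ or $6\varepsilon_k$. At least one of the two resulting points has distance at least $2\varepsilon_k$ from $(\hat x^k)'$. Call it $u^k$.

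Since $\sum_{i>j}6\varepsilon_i\le\varepsilon_j$, we have:

$$
\text{for }j\le k,\ \text{the point }u^k\text{ is at distance at least }\varepsilon_j\text{ from }\Pi_j\text{ and, if }j\ge0,\text{ from }(x^j)'\text{ and }(\hat x^j)'. \tag{16}
$$

*An invisible perturbation.* Let $h(s)=s^2/(1+s^2)$. Let $\xi$ be a fixed smooth function supported in the open unit ball, with $\xi(0)=1$. Put $\rho=\varepsilon_{k-1-p}$, let $\ell$ be the signed distance to $\Pi_{k-1}$, and define

$$
\psi_k(u)=\rho^{2+\alpha}\,h\big(\ell(u)/\rho\big)\,\xi\big((u-u^k)/\rho\big).
$$

Its derivatives of order $i\le3$ are bounded by $C\rho^{2+\alpha-i}$. Considering separately pairs of points closer and farther apart than $\rho$ gives $N(\psi_k)\le C$, with $C$ independent of $k$ and $\varepsilon$.

The function $\psi_k$ and its gradient vanish at every $(x^j)'$ with $j<k$. Indeed, for $j\ge k-p$ the point lies on $\Pi_{k-1}$, and for $j\le k-1-p$ it lies outside the support, by (16). Also by (16), and since $\varepsilon_{k-1}\le\rho$,

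$$
\psi_k(u^k)\ge\rho^{2+\alpha}h(\varepsilon_{k-1}/\rho)\ge\tfrac12\rho^\alpha\varepsilon_{k-1}^2 .
$$

Now set

$$
g^k=g^{k-1}-\frac{g^{k-1}(u^k)}{\psi_k(u^k)}\,\psi_k .
$$

Then $g^k(u^k)=0$, and all earlier answers are unchanged. If $\|\nabla g^{k-1}-I\|\le\frac12$ everywhere, then $\|g^{k-1}(u^k)\|\le12\varepsilon_k$, and hence

$$
N(g^k-g^{k-1})\le24C\varepsilon^{k+1}.
$$

Choose $\varepsilon$ so that the sum of these bounds is at most $\min(\nu,\frac12)$. The Jacobian bound then holds for every $k$ by induction.

*The limit.* The functions $g^k$ converge to a function $g$ with $N(g-g^{-1})\le\min(\nu,\frac12)$, and $u^k$ converges to a zero $u^*$ of $g$ within $\varepsilon$ of $u^{-1}$. The resulting $f$ gives all the answers used in the construction, so the method generates $x^k$ and $\hat x^k$ when applied to $f$.

For small $\varepsilon$, the zero $x^*=(u^*,x^0_{p+1},\dots,x^0_n)$ is interior. Since $f$ is strongly monotone, it is the only solution. Near it, $H=|f|$ componentwise, which gives (A1). Assumption (A2) follows from the bound on $N$, and (A3) holds with $P_i=(e_1,\dots,e_p)$. Letting $k\to\infty$ in (16) gives the stated inequality. □

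### 5.2 Orders for Two Test Problems

Table 1 lists the roots of (1) for $\alpha=1$.

**Table 1**

| $p$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| Mode I | 2.414 | 2.206 | 2.107 | 2.056 | $2$ |
| Mode II | 2.831 | 2.592 | 2.492 | 2.448 | $1+\sqrt2$ |

Two of the test families in [9] have small $p$ whatever their size.

- In the spatial price equilibrium problem with the polynomial data of [9], each component of $f$ is nonlinear in a single variable. Thus $p=1$.
- In the Nash–Cournot problem, posed on a box of positive outputs, $f_i$ is a smooth function of $q_i$ and $\sum_jq_j$. Thus $p=2$.

At any limit solution of these problems where (A1) holds, Theorem 4.13 gives the orders in the columns $p=1$ and $p=2$, respectively.

Remark: We do not claim that Mode II is optimal. For smoother systems of equations there are methods of order six that use two values and two Jacobians [2], which amounts to $\sqrt6\approx2.449$ per pair. Mode II exceeds this figure for $p\le3$, but not for larger $p$.

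## 6 Conclusions

Under a local error bound and $\alpha$-Hölder second derivatives, the information used by NE/SQP supports a Q-order strictly above two for the bounded NCP, even at degenerate and nonisolated solutions. The best order that a deterministic one-point method can guarantee is the root of $t^{p+1}=2t^p+\alpha$, where $p=n$ in general and $p$ may be smaller under (A3). The gain over two is $\alpha/t^p$, so it is largest for problems whose Hessians have low rank.

These results are asymptotic and assume exact arithmetic. The powers of $\lambda$ were chosen to simplify the proofs, and we have made no numerical tests.
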